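\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\SOT}{\mathbf{SOT}}
\newcommand{\VSLAM}{\mathbf{VSLAM}}
\newcommand{\Lyap}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\ddt}{\frac{\td}{\td t}}
\newcommand{\etal}{\textit{et al.}~}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Projective Observer Design for Visual Localisation and Mapping with Landmarks of Unknown Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The visual localisation and mapping observer of van Goor, Mahony, Hamel and Trumpf represents landmarks in real projective space, but it must be told which of them are points and which are bearings.
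This paper shows that this information is unnecessary.
For a camera with measured velocity and bounded speed that never meets the landmark, we give a constant-gain observer whose only state is the estimate in $\RP^3$.
Under an excitation condition that requires baseline rather than parallax, it converges exponentially from every initial estimate outside one projective plane.
Measured in projective distance, its rate and its sensitivity to small measurement errors depend only on the excitation, speed and gain bounds, and not on the type or range of the landmark.
The excitation condition is necessary for uniform exponential convergence with bounded gain, and no bounded-gain observer on the VSLAM symmetry group converges exponentially from a point to a bearing.
The design extends to a globally convergent observer of dimension nine, and to line landmarks under the analogous assumptions.
\end{abstract}

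\section{Introduction}

A robot that performs Simultaneous Localisation and Mapping (SLAM) with one camera sees landmarks at all distances, from nearby obstacles to features on the horizon.
A single image does not tell these apart, and the distant ones show almost no parallax as the robot moves.
The inverse depth parametrisation \cite{civera} lets an Extended Kalman Filter carry both kinds of landmark, but the filter relies on linearisation.
Homogeneous linear triangulation \cite{hartley} also handles both, by accumulating measurements and solving an eigenvector problem.

The non-linear observer literature provides recursive estimators with convergence proofs.
Abdursul \etal \cite{abdursul} and Aguiar and Hespanha \cite{aguiar} treat linear systems with perspective outputs.
Le Bras \etal \cite{lebras} and Hamel and Samson \cite{hamel} estimate Euclidean position globally and exponentially when the bearing is persistently exciting, a condition that bounds the range if the speed is bounded.
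De Luca \etal \cite{deluca} estimate inverse depth with a local guarantee, and Mateus \etal \cite{mateus} apply that design, as well as a moving horizon design, to lines.
Dani \etal \cite{dani} obtain global exponential convergence using measured acceleration and bounds on the inverse depth.
Yi \etal \cite{yi} need excitation on only one interval, which is weaker in time than the condition used here.
Their regressor is a filtered parallax, however, and vanishes for a landmark at infinity.
Van Goor \etal \cite{vangoor2019} place points and bearings together in $\RP^3$ and introduce the symmetry group $\VSLAM_n(3)$.
They assume that the type of each landmark is known, and use a Riccati gain for points and a constant gain for bearings.
Their later design \cite{vangoor2021} has constant gains and is almost semi-globally asymptotically stable, for points whose range stays between two positive bounds.

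In this paper we ask whether the type must be known.
That is, can one observer, with no state other than its estimate in $\RP^3$, converge almost globally to points and to bearings, at a rate that does not deteriorate as a point recedes to infinity?
The difficulty is that rigid motions preserve no Riemannian metric on $\RP^3$, so the prediction step alone can increase the error.
We show that the answer is yes, given bounded speed and an excitation condition strictly weaker than the one imposed on points in \cite{vangoor2019} (Theorem \ref{th:main}).
The observer needs no acceleration, no Riccati equation, and no upper or lower bound on range, and its basin of attraction is exactly the complement of a plane.
It combines the projector innovation of \cite{lebras} with a skew coupling of the kind used in \cite{deluca}, arranged so that the kinematics are linear in homogeneous coordinates.
The main observation is that the Pl\"ucker coordinates of the line joining the landmark to its estimate are then non-increasing in norm.
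This is an area contraction argument in the spirit of \cite{muldowney}.
It requires a gain of at least one half of the speed along the line of sight, and the factor one half is sharp (Theorem \ref{th:gain}).

There are six sections between this introduction and the conclusion.
Section \ref{sec:prelim} fixes notation, and Section \ref{sec:problem} states the problem and the excitation condition.
Section \ref{sec:symmetry} shows why the design cannot be posed on $\VSLAM_n(3)$.
Section \ref{sec:observer} presents the observer, its convergence and robustness, and two extensions.
Section \ref{sec:necessity} shows that the excitation and gain conditions are needed, and Section \ref{sec:examples} works through two examples in closed form.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We follow the notation of \cite{vangoor2019}.
A pose $P\in\SE(3)$ and a body-fixed velocity $U\in\mathfrak{se}(3)$ are written
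\[
P=\begin{pmatrix}R_P&x_P\\0&1\end{pmatrix},\qquad
U=\begin{pmatrix}\Omega^\times&V\\0&0\end{pmatrix},
\]
where $\Omega^\times v=\Omega\times v$.
The projector $\Pi_y=I_3-yy^\top/|y|^2$ depends only on the class of $y$ in $\RP^2$.
Vector norms are Euclidean, and $\|\cdot\|$ is the induced matrix norm.
A non-zero vector and its projective class are denoted by the same symbol.

\subsection{Distances and Lines in Real Projective Space}

For $u,v\in\R^4$, the area of the parallelogram they span is $|u\wedge v|=(|u|^2|v|^2-(u^\top v)^2)^{1/2}$.
It satisfies $|Au\wedge Av|\le\|A\|^2|u\wedge v|$.
The \emph{projective distance}
\[
d(u,v):=\frac{|u\wedge v|}{|u||v|}=\left\|\frac{uu^\top}{|u|^2}-\frac{vv^\top}{|v|^2}\right\|
\]
is the sine of the angle between $u$ and $v$.
It is a metric on $\RP^3$, and $d(u,v)\le|u-v|/|u|$.
The distance from $u$ to a plane $E=\{v\mid\psi^\top v=0\}$ is $d(u,E)=|\psi^\top u|/(|\psi||u|)$.

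An element $(q,r)$ of $\RP^3$, with $q\in\R^3$ and $r\in\R$, is \emph{point-type} if $r\neq0$, and then represents the point $q/r$.
It is \emph{bearing-type} if $r=0$.
The bearing-type elements form the plane at infinity.
An affine line \emph{passes through} $\eta\in\RP^3$ if its projective closure contains $\eta$.
For a bearing this means that the line is parallel to it.

The \emph{Pl\"ucker coordinates} of a pair $\theta=(q,r)$, $\bar\theta=(\bar q,\bar r)$ are
\[
l:=r\bar q-\bar rq,\qquad m:=q\times\bar q,\qquad\text{so that}\qquad|\theta\wedge\bar\theta|^2=|l|^2+|m|^2.
\]

\begin{lemma}\label{lem:plucker}
Let $\eta,\bar\eta\in\R^4$ have Pl\"ucker coordinates $(l_0,m_0)$, and let $P\in\SE(3)$.
The Pl\"ucker coordinates of $P^{-1}\eta,P^{-1}\bar\eta$ are
\[
l=R_P^\top l_0,\qquad m=R_P^\top(m_0-x_P\times l_0).
\]
If $l_0\ne0$, then $|m|=|l|\dist(x_P,L)$, where $L$ is the affine line through $\eta$ and $\bar\eta$.
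\end{lemma}

\begin{proof}
Substitute $P^{-1}(p,r)=(R_P^\top(p-rx_P),r)$ into the definitions.
For the last claim, $L$ has direction $l_0$ and each $x\in L$ satisfies $m_0=x\times l_0$.
Hence $|m|=|(x-x_P)\times l_0|$.
\end{proof}

\section{Problem Formulation}\label{sec:problem}

\subsection{Kinematics and Output}

The robot pose satisfies $\dot P=PU$, and the landmarks $\eta_1,\dots,\eta_n\in\RP^3$ are static.
Up to a change of reference frame, the configuration is determined by the body-fixed coordinates $\theta_i=P^{-1}\eta_i$ \cite{vangoor2019}.
We estimate these one at a time and drop the index.
Fix a representative $\eta\in\R^4$.
Then $\theta=(q,r)=P^{-1}\eta$ and the measurement $y\in\RP^2$ satisfy
\begin{equation}\label{eq:system}
\dot\theta=-U\theta,\qquad y=[q].
\end{equation}
In formulas, $y$ stands for either unit representative.
The inverse range is $\rho:=|r|/|q|$, which is zero for a bearing.

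The following \emph{standing assumptions} hold throughout.
The velocity $U$ is measured and continuous on $[0,\infty)$, the speed satisfies $|V|\le\bar v$, and $q(t)\neq0$ for all $t$.
Neither the path nor $\rho$ is assumed bounded.
The speed bound gives
\begin{equation}\label{eq:growth}
\|P(t)^{-1}P(s)\|\le1+\bar v|t-s|,\qquad|\theta(t)|\le(1+\bar v|t-s|)\,|\theta(s)|\qquad(s,t\ge0).
\end{equation}

\subsection{Excitation}

Given $\delta,\mu>0$, call the landmark \emph{$(\delta,\mu)$-excited} if
\begin{equation}\label{eq:pe}
\frac1\delta\int_t^{t+\delta}\bigl(1+\rho(s)^2\bigr)\dist(x_P(s),L)^2\,\td s\ge\mu
\end{equation}
for every $t\ge0$ and every affine line $L$ through $\eta$.

The term in $\rho^2$ measures parallax.
If $\eta$ is a point and $L$ has unit direction $u$, then $\rho^2\dist(x_P,L)^2=u^\top\Pi_{R_Py}u$.
Thus \eqref{eq:pe} follows from the condition
\begin{equation}\label{eq:parallax}
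\frac1\delta\int_t^{t+\delta}\Pi_{R_P(s)y(s)}\,\td s\ge\mu I_3
\end{equation}
used in \cite{lebras,hamel,vangoor2019}.
Taking $L$ through $x_P(t)$ shows that \eqref{eq:parallax} limits the range to $\bar v\delta(1+\mu^{-1/2})$.

The other term measures baseline and does not involve the range.
Suppose that, on each window of length $\delta$, the mean square distance of the path from every straight line is at least $\mu$.
Then all landmarks off the path, of either type, are $(\delta,\mu)$-excited with the same constants.

\section{Limits of the VSLAM Symmetry}\label{sec:symmetry}

The group $\VSLAM_n(3)$ acts on each $\theta$ through a factor $\SOT(3)$, which rotates $q$ and rescales $r$.
For an observer posed on this group as in \cite{vangoor2019}, the estimate $\hat\theta=(\hat q,\hat r)$ has a representative with
\begin{equation}\label{eq:sot}
\dot{\hat\theta}=-U\hat\theta-\begin{pmatrix}\Gamma^\times&0\\0&\gamma\end{pmatrix}\hat\theta,
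\end{equation}
where $\Gamma(t)\in\R^3$ and $\gamma(t)\in\R$ make up the innovation.
An estimate that starts as a bearing remains a bearing.
One could instead start every estimate as a point, and the next result shows the cost of doing so.
Its hypothesis on $\gamma$ holds whenever $\rho$ is bounded and $|\gamma|$ is at most a constant times the output error $|y\times\hat y|$, where $\hat y=[\hat q]$.
This is because $|y\times\hat y|\le\sqrt{1+\rho^2}\,d(\hat\theta,\theta)$.

\begin{theorem}\label{th:nogo}
Let $\hat\theta$ solve \eqref{eq:sot} with $\hat r(0)\neq0$ and $|\gamma|\le g\,d(\hat\theta,\theta)$ for a constant $g$.
Write $\sigma=|r|/|\theta|$ and $\hat\sigma=|\hat r|/|\hat\theta|$.
\begin{enumerate}
\item[(i)] If the landmark is a bearing, then $\int_0^\infty d(\hat\theta,\theta)\,\td t=\infty$.
\item[(ii)] If the landmark is a point, the path is bounded and $d(\hat\theta,\theta)\to0$, then
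\[
(g+\bar v)\int_0^\infty d(\hat\theta,\theta)\,\td t\ge\left|\log\frac{\hat\sigma(0)}{\sigma(0)}\right|.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The vector $\varphi(\theta):=rq/|\theta|^2$ is a block of $\theta\theta^\top/|\theta|^2$, and $\sigma$ is the distance from $\theta$ to the plane at infinity.
Both are therefore 1-Lipschitz with respect to $d$.
From \eqref{eq:sot},
\[
\ddt\log\hat\sigma=V^\top\varphi(\hat\theta)-\gamma(1-\hat\sigma^2),
\qquad\text{so}\qquad
\left|\ddt\log\hat\sigma-V^\top\varphi(\theta)\right|\le(g+\bar v)\,d(\hat\theta,\theta).
\]
In case (i), $\varphi(\theta)=0$.
A finite integral would keep $\hat\sigma$ above a positive constant, which is contradictory because $d(\hat\theta,\theta)\ge\hat\sigma$.
In case (ii), $V^\top\varphi(\theta)=\ddt\log\sigma$.
Since $\sigma$ is bounded below on a bounded path, $\hat\sigma/\sigma\to1$, and integration gives the claim.
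\end{proof}

Such an observer cannot converge exponentially from a point to a bearing.
From a fixed initial estimate, its integrated error grows at least like the logarithm of the range.
The observer of the next section avoids this by letting the estimate cross the plane at infinity.

\section{Observer Design}\label{sec:observer}

\subsection{Observer Kinematics}

Define the observer by
\begin{equation}\label{eq:observer}
\dot{\hat\theta}=F\hat\theta,\qquad
F:=\begin{pmatrix}-\Omega^\times-k\Pi_y&-V\\V^\top\Pi_y&0\end{pmatrix}.
\end{equation}
The scalar gain $k(t)$ is continuous and satisfies, for some constants $k_0>0$ and $\bar k$,
\begin{equation}\label{eq:gain}
k_0+\tfrac12|(I_3-\Pi_y)V|\le k\le\bar k.
\end{equation}
Note that $|(I_3-\Pi_y)V|=|y^\top V|$, and that any constant $k>\bar v/2$ is admissible.
In terms of the output error $z:=\Pi_y\hat q$, the observer reads
\begin{equation}\label{eq:injection}
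\dot{\hat\theta}=-U\hat\theta+\begin{pmatrix}-kz\\V^\top z\end{pmatrix}.
\end{equation}
In particular, the true state $\theta$ is a solution.

Since \eqref{eq:observer} is linear, it defines a flow on all of $\RP^3$.
It can be implemented on unit vectors as $\dot{\hat\theta}=(I_4-\hat\theta\hat\theta^\top)F\hat\theta$, with no singularity at infinity or at the camera centre.
The unit of length is a free design parameter.
Taking a length $\ell$ as the unit replaces $V^\top z$ by $V^\top z/\ell^2$ in \eqref{eq:injection}, and $\frac12$ by $\frac1{2\ell}$ in \eqref{eq:gain}.

\subsection{Landmark Observer}

For the analysis we use the unnormalised solutions of \eqref{eq:observer} and the storage function
\[
\Lyap:=|\theta\wedge\hat\theta|^2.
\]

\begin{lemma}\label{lem:dissipation}
If \eqref{eq:gain} holds, every solution of \eqref{eq:observer} satisfies $\dot\Lyap\le-2k_0|\theta|^2|z|^2$.
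\end{lemma}

\begin{proof}
Let $\calS:=\ker\Pi_y\times\R\subset\R^4$.
This subspace represents the line of sight and contains $\theta$.
With $V_\parallel:=(I_3-\Pi_y)V$, one has
\begin{equation}\label{eq:sym}
F+F^\top=-\begin{pmatrix}2k\Pi_y&V_\parallel\\V_\parallel^\top&0\end{pmatrix}.
\end{equation}
This matrix preserves $\calS$ and $\calS^\perp$.
It equals $-2k$ times the identity on $\calS^\perp$, and on $\calS$ it has trace zero and norm $|V_\parallel|$.

Let $f$ be a unit vector in $\calS$ orthogonal to $\theta$.
The zero trace gives
\[
\ddt|\theta|^2=2\theta^\top F\theta=-2|\theta|^2f^\top Ff.
\]
Write $\hat\theta=a\theta+e$ with $e\perp\theta$, so that $\Lyap=|\theta|^2|e|^2$ and $e=(z,0)+\beta f$ for some scalar $\beta$.
Since $\dot e=Fe-\dot a\theta$,
\[
\ddt|e|^2=2e^\top Fe=-2k|z|^2+2\beta^2f^\top Ff.
\]
As $|e|^2=|z|^2+\beta^2$, the terms in the unmeasured error $\beta$ cancel in the derivative of the product:
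\[
\dot\Lyap=-2\,(k+f^\top Ff)\,|\theta|^2|z|^2.
\]
Finally, $|f^\top Ff|\le\frac12|V_\parallel|\le k-k_0$.
\end{proof}

The next lemma turns \eqref{eq:pe} into an observability inequality.
The second half of its proof is the classical output injection argument \cite{anderson}.

\begin{lemma}\label{lem:observability}
Let the landmark be $(\delta,\mu)$-excited and let \eqref{eq:gain} hold.
Put $B=1+\bar v\delta$ and $g=\bar k+\bar v$.
Then every solution of \eqref{eq:observer} satisfies, for all $t\ge0$,
\[
\int_t^{t+\delta}|\theta|^2|z|^2\,\td s\ge c_0\Lyap(t),\qquad
c_0:=\frac{\delta\mu}{(1+2\mu+2\bar v^2\delta^2)(1+gB^2\delta)^2}.
\]
\end{lemma}

\begin{proof}
Let $\bar\theta(s)=(\bar q,\bar r):=P(s)^{-1}P(t)\hat\theta(t)$ be the estimate propagated from time $t$ without innovation.
Let $(l,m)$ be the Pl\"ucker coordinates of $\theta,\bar\theta$.
Since $|\Pi_y\bar q|=|m|/|q|$,
\begin{equation}\label{eq:J}
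J:=\int_t^{t+\delta}|\theta|^2|\Pi_y\bar q|^2\,\td s=\int_t^{t+\delta}(1+\rho^2)|m|^2\,\td s.
\end{equation}
By Lemma \ref{lem:plucker}, $|l|$ is constant, and \eqref{eq:pe} gives $J\ge\delta\mu|l|^2$ (trivially so if $l=0$).
The same lemma gives $|m(t)|\le|m(s)|+\bar v\delta|l|$ for $s$ in the window.
Squaring and integrating yields $\delta|m(t)|^2\le2J+2\bar v^2\delta^3|l|^2$.
Therefore
\begin{equation}\label{eq:LJ}
\Lyap(t)=|l|^2+|m(t)|^2\le\frac{1+2\mu+2\bar v^2\delta^2}{\delta\mu}\,J.
\end{equation}

Variation of constants in \eqref{eq:injection}, with \eqref{eq:growth}, gives $|\hat\theta(s)-\bar\theta(s)|\le gB\int_t^s|z|$.
Using \eqref{eq:growth} once more,
\[
|\theta(s)||\Pi_y\bar q(s)|\le|\theta(s)||z(s)|+gB^2\int_t^{t+\delta}|\theta||z|.
\]
Taking $L^2$ norms over the window gives $J\le(1+gB^2\delta)^2\int_t^{t+\delta}|\theta|^2|z|^2$.
Together with \eqref{eq:LJ}, this is the claim.
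\end{proof}

\begin{theorem}\label{th:main}
Under the standing assumptions, let $\eta$ be a $(\delta,\mu)$-excited landmark of either type, and let the gain satisfy \eqref{eq:gain}.
There exist constants $C\ge1$ and $\lambda>0$, depending only on $(\delta,\mu,\bar v,k_0,\bar k)$, and planes $E(t)\subset\RP^3$, such that every non-zero solution of \eqref{eq:observer} satisfies the following for $t\ge t_0\ge0$.
\begin{enumerate}
\item[(i)] If $\hat\theta(t_0)\notin E(t_0)$, then
\[
d(\hat\theta(t),\theta(t))\le Ce^{-\lambda(t-t_0)}\,\frac{d(\hat\theta(t_0),\theta(t_0))}{d(\hat\theta(t_0),E(t_0))}.
\]
\item[(ii)] If $\hat\theta(t_0)\in E(t_0)$, then $\hat\theta(t)\in E(t)$. Moreover, $d(\theta(t),E(t))\ge1/C$.
\end{enumerate}
The basin of attraction at time $t_0$ is thus exactly $\RP^3\setminus E(t_0)$.
\end{theorem}

\begin{proof}
Set $\lambda:=k_0c_0/(2\delta)$.
By Lemmas \ref{lem:dissipation} and \ref{lem:observability}, $\Lyap$ is non-increasing and
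\[
\Lyap(t+\delta)\le(1-2k_0c_0)\Lyap(t)\le e^{-4\lambda\delta}\Lyap(t).
\]
Write $\hat\theta=a\theta+e$ as before, and put $w:=|e|/|\theta|=\sqrt\Lyap/|\theta|^2$.
By \eqref{eq:growth}, for $t\ge s$,
\begin{equation}\label{eq:w}
w(t)\le e^{2\lambda\delta}(1+\bar v(t-s))^2e^{-2\lambda(t-s)}w(s)\le C_1e^{-\lambda(t-s)}w(s),
\end{equation}
where $C_1:=e^{2\lambda\delta}\sup_{\tau\ge0}(1+\bar v\tau)^2e^{-\lambda\tau}$.

It remains to control the coefficient $a$.
Differentiating $\theta^\top e=0$ gives $|\theta|^2\dot a=e^\top(F+F^\top)\theta$.
Since $\theta\in\calS$, equation \eqref{eq:sym} yields $|\dot a|\le\bar vw$.
By \eqref{eq:w}, $a$ has a limit $a_\infty$, and $|a(t)-a_\infty|\le\bar vC_1w(t)/\lambda$.
Put $C_2:=1+\bar vC_1/\lambda$.
As both $|a|$ and $w$ are at most $|\hat\theta|/|\theta|$, at every time one has
\begin{equation}\label{eq:split}
|\hat\theta-a_\infty\theta|\le C_2w|\theta|,\qquad|a_\infty|\le C_2|\hat\theta|/|\theta|.
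\end{equation}

The limit $a_\infty$ depends linearly on the solution, and equals $1$ for the solution $\theta$.
Hence there is a vector $\psi(t)$, with $\dot\psi=-F^\top\psi$, such that $a_\infty=\psi(t)^\top\hat\theta(t)$ for all solutions and all $t$.
By \eqref{eq:split},
\begin{equation}\label{eq:psi}
\psi^\top\theta=1,\qquad1\le|\psi||\theta|\le C_2.
\end{equation}
Define $E(t):=\{v\mid\psi(t)^\top v=0\}$ and $C:=C_1C_2$.
These planes are carried by the flow, and $d(\theta,E)=1/(|\psi||\theta|)\ge1/C$.
This proves (ii).

If $a_\infty\ne0$, then \eqref{eq:split} and \eqref{eq:w} give
\[
d(\hat\theta(t),\theta(t))\le\frac{C_2w(t)}{|a_\infty|}\le Ce^{-\lambda(t-t_0)}\frac{w(t_0)}{|a_\infty|}.
\]
At time $t_0$ one has $w=d(\hat\theta,\theta)|\hat\theta|/|\theta|$ and $|a_\infty|=d(\hat\theta,E)|\psi||\hat\theta|\ge d(\hat\theta,E)|\hat\theta|/|\theta|$.
This proves (i).
\end{proof}

The theorem gives a localisation and mapping observer of complexity $\mathcal O(n)$ that also recovers the types.

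\begin{corollary}
Let $n$ landmarks and their gains satisfy the hypotheses of Theorem \ref{th:main}, with $\hat\theta_i(0)\notin E_i(0)$.
Define $\dot{\hat P}=\hat PU$ and $\hat\eta_i=\hat P\hat\theta_i$.
Then $S=\hat PP^{-1}$ is constant, and $\hat\eta_i\to S\eta_i$ exponentially.
For all sufficiently large $t$, the inequality $|\hat r_i|>t^{-2}|\hat\theta_i|$ holds if and only if $\eta_i$ is a point.
\end{corollary}

\begin{proof}
Differentiation shows that $S$ is constant.
One has $d(\hat\eta_i,S\eta_i)\le\|\hat P\|^2\|\hat P^{-1}\|^2d(\hat\theta_i,\theta_i)$, and the prefactor grows at most polynomially.
The ratio $|\hat r_i|/|\hat\theta_i|$ is exponentially close to $|r_i|/|\theta_i|$.
The latter is zero for a bearing, and by \eqref{eq:growth} it is at least a positive multiple of $1/(1+\bar vt)$ for a point.
\end{proof}

Adding a pose innovation to $\hat P$, as in \cite{vangoor2019}, does not affect the $\hat\theta_i$, and so preserves convergence up to the choice of reference frame.

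\subsection{Measurement Errors}

Errors of size $\epsilon\le1$ in $\Omega$, $V$ and $y$ change $F$ by at most an absolute constant times $(1+\bar k+\bar v)\epsilon$, whatever the range.
They are covered by the following result.

\begin{theorem}\label{th:robust}
Assume the hypotheses of Theorem \ref{th:main}, with $C$ and $\lambda$ as in its proof.
Let $N(t)$ be a continuous matrix with $\epsilon:=\sup_t\|N(t)\|<\lambda/(8C^2)$.
Then there is a plane such that every solution of $\dot{\hat\theta}=(F+N)\hat\theta$ starting outside it satisfies
\[
\limsup_{t\to\infty}d(\hat\theta,\theta)\le8C^3\epsilon/\lambda.
\]
\end{theorem}

\begin{proof}
A linear system has an exponential dichotomy on $[0,\infty)$ with constants $K,\alpha>0$ if there are projections $Q(t)$, commuting with its flow, such that every solution $\chi$ satisfies
\[
|(I-Q(t))\chi(t)|\le Ke^{-\alpha(t-s)}|\chi(s)|,\qquad|Q(s)\chi(s)|\le Ke^{-\alpha(t-s)}|\chi(t)|\qquad(t\ge s\ge0).
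\]
We use the roughness theorem \cite[Lecture 4, Proposition 1]{coppel}.
It states that, after a continuous perturbation of the system matrix with supremum norm $\epsilon<\alpha/(4K^2)$, there is again an exponential dichotomy.
Its projections $\tilde Q(t)$ have the same rank and satisfy $\|\tilde Q(t)-Q(t)\|\le4K^3\epsilon/\alpha$.

Put $\chi=e^{\lambda t/2}\hat\theta/|\theta|$ and $Q=\theta\psi^\top$.
For $N=0$, inequalities \eqref{eq:w} and \eqref{eq:split} give a dichotomy with $K=C$ and $\alpha=\lambda/2$.
The scalar change of variable leaves the perturbation $N$ unchanged, so the roughness theorem applies and $\tilde Q$ has rank one.
If $\chi(0)\notin\ker\tilde Q(0)$, then $|\tilde Q\chi|\to\infty$ and $(I-\tilde Q)\chi\to0$.
Thus $d(\hat\theta,u)\to0$, where $u(t)$ is a unit vector in the range of $\tilde Q(t)$.
Finally, $d(u,\theta)\le|u-Qu|\le\|\tilde Q-Q\|$.
\end{proof}

\subsection{Global Convergence}

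An exceptional set is unavoidable on $\RP^3$, for a standard topological reason \cite{bhat}.
Consider any continuous flow on $\RP^3$ that, from every starting time, converges uniformly on a ball of fixed radius about $\theta$.
If its basin contained a projective line, then by compactness the flow would carry that line into a small ball in finite time.
This is impossible, since a projective line is a non-contractible loop.
The exceptional set must therefore meet every line.
The plane $E$ meets each line not contained in it exactly once.

The obstruction disappears on the convex hull of the matrices $\hat\theta\hat\theta^\top$.
For a symmetric $4\times4$ matrix $M$, consider
\begin{equation}\label{eq:matrix}
\dot M=FM+MF^\top+\frac{k_0}3ZI_4,\qquad Z:=\tr\bigl(\diag(\Pi_y,0)\,M\bigr).
\end{equation}
This equation is linear, so it induces an observer of dimension nine with state $M/\tr M$.

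\begin{theorem}\label{th:global}
Assume the hypotheses of Theorem \ref{th:main}.
There is a constant $C'$, depending only on $(\delta,\mu,\bar v,k_0,\bar k)$, such that for every non-zero positive semi-definite $M(0)$,
\[
\mathcal E(t)\le C'e^{-\lambda t}\mathcal E(0),\qquad\text{where}\quad\mathcal E:=1-\frac{\theta^\top M\theta}{|\theta|^2\tr M}.
\]
Any column $\hat\theta$ of $M$ of greatest norm satisfies $d(\hat\theta,\theta)\le4\sqrt{2\mathcal E}$.
\end{theorem}

\begin{proof}
Normalise so that $|\theta(0)|=\tr M(0)=1$, and let $\Phi$ be the transition matrix of $F$.
Variation of constants and Picard iteration give $M(s)\ge\Phi(s,t)M(t)\Phi(s,t)^\top\ge0$ for $s\ge t$.
The function $\Lyap_M:=|\theta|^2\tr M-\theta^\top M\theta$ is linear in $M$.
For $M=\hat\theta\hat\theta^\top$ one has $\Lyap_M=\Lyap$ and $Z=|z|^2$.
Writing $M(t)$ as a sum of such matrices, Lemmas \ref{lem:dissipation} and \ref{lem:observability} give
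\begin{equation}\label{eq:LM}
\dot\Lyap_M\le(-2k_0+k_0)|\theta|^2Z,\qquad\int_t^{t+\delta}|\theta|^2Z\,\td s\ge c_0\Lyap_M(t).
\end{equation}
Thus $\Lyap_M(t+\delta)\le e^{-2\lambda\delta}\Lyap_M(t)$.
As in \eqref{eq:w}, it follows that $\Lyap_M(t)/|\theta(t)|^4\le C_3e^{-\lambda t}\mathcal E(0)$.
Here $C_3$, like $c_1$ below, depends only on the listed constants.

To bound $\tr M$ from below, let $\Psi:=\psi^\top M\psi$.
By \eqref{eq:psi}, $\dot\Psi=\frac{k_0}3Z|\psi|^2\ge\frac{k_0}3Z/|\theta|^2$.
Since $|\theta|\le B$ on $[0,\delta]$, \eqref{eq:LM} gives
\[
\Psi(t)\ge\Psi(0)+\frac{k_0c_0}{3B^4}\Lyap_M(0)\qquad(t\ge\delta).
\]
By \eqref{eq:split}, every $v\in\R^4$ satisfies $|v|\le|\psi(0)^\top v|+C_2|\theta(0)\wedge v|$.
Hence $1\le2\Psi(0)+2C_2^2\Lyap_M(0)$, and so $\Psi(t)\ge c_1>0$ for $t\ge\delta$.
Then $\tr M\ge\Psi/|\psi|^2\ge c_1|\theta|^2/C_2^2$.
Since $\mathcal E=\Lyap_M/(|\theta|^2\tr M)$, the bound follows for $t\ge\delta$.
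For $t\le\delta$ it follows from $\Lyap_M(t)\le\mathcal E(0)$, $|\theta|\ge1/B$ and $\tr M\ge e^{-(2\bar k+\bar v)\delta}$.

Finally, the Frobenius distance from $M/\tr M$ to $\theta\theta^\top/|\theta|^2$ is at most $\sqrt{2\mathcal E}$.
The longest column of $M/\tr M$ has norm at least $1/4$, which gives the last claim.
\end{proof}

\subsection{Line Landmarks}

Now let the landmark be the projective line spanned by $\eta^1,\eta^2\in\R^4$.
It may lie at infinity, as the horizon does.
Put $\theta^j=(q^j,r^j)=P^{-1}\eta^j$, and assume that the camera never meets the line, so that $q^1\times q^2\ne0$.
The camera measures the unit vector $\nu$ along $q^1\times q^2$, up to sign.
Let $\rho$ be the reciprocal of the distance from the camera to the line.
Replace $\Pi_y$ by $\nu\nu^\top$ in \eqref{eq:observer} and \eqref{eq:gain}.
The resulting linear flow maps lines to lines, and so defines an observer on the four-dimensional manifold of lines in $\RP^3$.

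\begin{theorem}\label{th:lines}
Suppose that \eqref{eq:gain} holds in this form, and that \eqref{eq:pe} holds for all $t\ge0$ and every affine plane $L$ whose projective closure contains the landmark.
Then there is a projective line $E$ such that every initial line disjoint from $E$ converges exponentially to the line spanned by $\theta^1(t),\theta^2(t)$.
The rate depends only on $(\delta,\mu,\bar v,k_0,\bar k)$.
\end{theorem}

\begin{proof}
Let $\Theta=(\theta^1\ \theta^2)$, so that $\dot\Theta=F\Theta$, and let $\tau=|\theta^1\wedge\theta^2|$.
Lemma \ref{lem:plucker} gives $\tau^2=(1+\rho^2)|q^1\times q^2|^2$.
Write a solution as $\hat\theta=\Theta a+e$ with $\Theta^\top e=0$, and put $\Lyap=\tau^2|e|^2$ and $z=\nu\nu^\top\hat q$.

The subspace $\calS=\nu^\perp\times\R$ now has dimension three.
Equation \eqref{eq:sym} and the properties stated after it are unchanged.
Let $f\in\calS$ be a unit vector orthogonal to $\theta^1$ and $\theta^2$.
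The logarithmic derivative of $\tau$ is the trace of $F$ compressed to their span, which is $-f^\top Ff$.
The computation in Lemma \ref{lem:dissipation} therefore gives $\dot\Lyap\le-2k_0\tau^2|z|^2$.

With $\bar\theta$ as in Lemma \ref{lem:observability}, define $\pi=(l,m)\in\R^3\times\R$ by $\pi^\top v=\det(\theta^1,\theta^2,\bar\theta,v)$.
Then $\Lyap(t)=|\pi(t)|^2$.
Since $\det P=1$, one has $\pi=P^\top(l_0,m_0)=(R_P^\top l_0,\,m_0+x_P^\top l_0)$ with $(l_0,m_0)$ constant.
If $l\ne0$, this gives $|m|=|l|\dist(x_P,L)$ for a fixed plane $L$ through the landmark.
Also $m=\det(q^1,q^2,\bar q)$, so $\tau^2|\nu^\top\bar q|^2=(1+\rho^2)m^2$.
These are the facts used in Lemma \ref{lem:observability}.
Since $\tau$ changes by a factor of at most $B^2$ on a window, that lemma holds with $\tau$ in place of $|\theta|$ and $B^3$ in place of $B^2$.
Hence $\Lyap$ decays exponentially, at a rate depending only on the listed constants.

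By \eqref{eq:growth}, the quantities $1/\tau$, $\|\Theta\|$ and $\|(\Theta^\top\Theta)^{-1}\|$ grow at most polynomially.
So $e$ and $\dot a=(\Theta^\top\Theta)^{-1}\Theta^\top(F+F^\top)e$ decay exponentially.
Thus $a$ has a limit $a_\infty\in\R^2$, and $\hat\theta-\Theta a_\infty\to0$ exponentially.
The linear map $\hat\theta(0)\mapsto a_\infty$ sends $\theta^1(0),\theta^2(0)$ to the standard basis, so its kernel is a projective line $E$.
Any initial line disjoint from $E$ also has a basis that is sent to the standard basis.
The corresponding solutions converge exponentially to $\theta^1$ and $\theta^2$.
Their span converges exponentially too, by the polynomial bound on $(\Theta^\top\Theta)^{-1}$.
\end{proof}

\section{Necessity of the Conditions}\label{sec:necessity}

We return to a landmark $\eta\in\RP^3$.

\subsection{Excitation}

Consider any observer of the form
\begin{equation}\label{eq:general}
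\dot{\hat\theta}=-U\hat\theta+\Delta,\qquad|\Delta|\le g\,|\Pi_y\hat q|,
\end{equation}
where $g>0$ is constant and the innovation $\Delta$ may depend on arbitrary further states.
Call it \emph{uniformly exponentially convergent} if there are $C,\lambda>0$ and $\epsilon\in(0,1]$ such that
\[
d(\hat\theta(t),\theta(t))\le Ce^{-\lambda(t-t_0)}d(\hat\theta(t_0),\theta(t_0))\qquad(t\ge t_0)
\]
whenever it is started, at any time $t_0\ge0$, from an estimate within distance $\epsilon$ of $\theta(t_0)$.

\begin{theorem}\label{th:necessity}
Under the standing assumptions, the following are equivalent.
\begin{enumerate}
\item[(a)] The landmark is $(\delta,\mu)$-excited for some $\delta,\mu>0$.
\item[(b)] The observer \eqref{eq:observer} is uniformly exponentially convergent for every gain satisfying \eqref{eq:gain}.
\item[(c)] Some observer of the form \eqref{eq:general} is uniformly exponentially convergent.
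\end{enumerate}
\end{theorem}

\begin{proof}
In Theorem \ref{th:main}, an estimate within $1/(2C)$ of $\theta$ is at least $1/(2C)$ from $E$.
So (a) implies (b), and (b) implies (c) by \eqref{eq:injection}.

Assume (c).
Choose $\delta$ so large that $Ce^{-\lambda\delta}\le\frac12B^{-4}$, where $B=1+\bar v\delta$.
Fix $t$ and a line $L$ through $\eta$, and let $I$ denote the integral in \eqref{eq:pe}.
Choose $\bar\eta$ on the projective closure of $L$, and scale $\eta$ and $\bar\eta$, so that $\theta$ and $\bar\theta=P^{-1}\bar\eta$ are unit vectors at distance $\epsilon$ at time $t$.
Their Pl\"ucker coordinates satisfy $|l|\le\epsilon$.
By \eqref{eq:J} and Lemma \ref{lem:plucker}, $\int_t^{t+\delta}|\theta|^2|\Pi_y\bar q|^2\le\epsilon^2I$.
Hence $\int_t^{t+\delta}|\Pi_y\bar q|\le B\epsilon\sqrt{\delta I}$.

Start the observer at $\hat\theta(t)=\bar\theta(t)$.
Variation of constants gives
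\[
|\hat\theta(s)-\bar\theta(s)|\le gB\int_t^s\bigl(|\hat\theta-\bar\theta|+|\Pi_y\bar q|\bigr).
\]
At time $t+\delta$, Gr\"onwall's inequality, \eqref{eq:growth} and (c) give
\[
d(\hat\theta,\bar\theta)\le gB^3e^{gB\delta}\epsilon\sqrt{\delta I},\qquad
d(\bar\theta,\theta)\ge\epsilon B^{-4},\qquad
d(\hat\theta,\theta)\le\tfrac12\epsilon B^{-4}.
\]
By the triangle inequality, $\sqrt{\delta I}\ge(2gB^7e^{gB\delta})^{-1}$.
This bound is independent of $t$ and $L$, which proves (a).
\end{proof}

\subsection{Gain}

The Euclidean observer of \cite{lebras} converges for every positive gain.
The projective observer has a threshold.

\begin{theorem}\label{th:gain}
Let $k=k_0+\kappa|y^\top V|$ in \eqref{eq:observer}, with $k_0>0$ and $\kappa\ge0$.
If $\kappa\ge\frac12$, the conclusion of Theorem \ref{th:main} holds for every excited landmark.
If $\kappa<\frac12$, there are a continuous periodic velocity, depending on $k_0$ and $\kappa$, and a point landmark satisfying \eqref{eq:parallax}, for which all convergent initial estimates lie in one plane.
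\end{theorem}

\begin{proof}
The first claim is immediate from \eqref{eq:gain}.
For the second, let the camera face a point landmark at range $D(t)>0$ while circling it at angular rate $\omega(t)$:
\[
q=(D,0,0),\qquad r=1,\qquad\Omega=(0,0,\omega),\qquad V=(-\dot D,-\omega D,0).
\]
This solves \eqref{eq:system}.
The Pl\"ucker coordinate $l=\hat q-\hat rq$ satisfies $\dot l=-\Omega^\times l-k\Pi_yl-(V^\top\Pi_yl)q$.
Its first two components therefore obey
\begin{equation}\label{eq:planar}
\dot l_1=\omega(1+D^2)\,l_2,\qquad\dot l_2=-\omega l_1-(k_0+\kappa|\dot D|)\,l_2.
\end{equation}

Put $b(D)=\sqrt{1+D^2}$ and $\zeta=(l_1,bl_2)$, and first set $k_0=0$.
A monotone radial move from $D$ to $D'$, with $\omega=0$, fixes $\zeta_1$ and multiplies $\zeta_2$ by $e^{-\kappa|D'-D|}b(D')/b(D)$.
An arc at constant range with $\int\omega=\pi/(2b)$ maps $(\zeta_1,\zeta_2)$ to $(\zeta_2,-\zeta_1)$.
The derivative of $\log b$ at $D=1$ is $\frac12>\kappa$, so there is $D_*>1$ with
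\[
\Lambda:=e^{-\kappa(D_*-1)}\,b(D_*)/b(1)>1.
\]
Consider the cycle that moves out from $1$ to $D_*$, follows such an arc, moves back to $1$, and follows another such arc.
It maps $\zeta$ as follows:
\[
(0,1)\mapsto(0,\Lambda)\mapsto(\Lambda,0)\mapsto(\Lambda,0)\mapsto(0,-\Lambda).
\]

Parametrise the cycle on $[0,1]$ with continuous velocity by coming to rest between phases.
Then rescale it to duration $T$ and repeat it periodically.
In the time variable $t/T$, equation \eqref{eq:planar} depends on $k_0$ and $T$ only through $k_0T$.
For the given $k_0$ and small $T$, its monodromy therefore has spectral radius greater than one.
So does the monodromy $\Xi$ of \eqref{eq:observer}, since \eqref{eq:planar} is a quotient of that system.

Now $\Xi\theta(0)=\theta(0)$.
If an estimate converges, then $|\Xi^{j+1}\hat\theta(0)|/|\Xi^j\hat\theta(0)|\to1$.
Hence $\hat\theta(0)$ lies in the spectral subspace of $\Xi$ for eigenvalues of modulus at most one, which is a proper subspace.
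Finally, successive cycles are congruent under rotation about the landmark, and each contains a circular arc centred on it.
So \eqref{eq:parallax} holds with $\delta=2T$ and some $\mu>0$.
\end{proof}

\section{Examples}\label{sec:examples}

Consider first the helix $x_P(s)=(A\cos\omega s,A\sin\omega s,cs)$ with $A,\omega>0$, and put $\delta=2\pi/\omega$.
The case $c=0$ includes the circular flight simulated in \cite{vangoor2019}.
Given a line $L$, choose $x_0\in L$ and a horizontal unit vector $u$ orthogonal to $L$.
Then $\dist(x_P,L)\ge|u^\top(x_P-x_0)|$.
The function $u^\top(x_P-x_0)$ is a sinusoid of amplitude $A$ plus a constant, so its mean square over one turn is at least $A^2/2$.
Every landmark in $\RP^3$ off the path is therefore $(\delta,A^2/2)$-excited, and one pair $(C,\lambda)$ serves for all of them.
In contrast, for $c=0$ the best constant in \eqref{eq:parallax} tends to zero as the range grows.
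For $c\neq0$, condition \eqref{eq:parallax} fails for every landmark, yet the estimated map still converges exponentially from almost every initial estimate.

Consider next a bearing landmark seen from a camera with $\Omega=0$, constant $V$ and constant gain $k$.
The matrix $F$ is constant, with characteristic polynomial
\[
s\,(s+k)\,(s^2+ks+|\Pi_yV|^2).
\]
If $\Pi_yV\ne0$, the simple root zero belongs to the landmark, and the three stable roots belong to the plane $E$.
When $k<2|\Pi_yV|$, a typical estimate crosses the plane at infinity repeatedly as it converges, which no solution of \eqref{eq:sot} can do.

\section{Conclusion}

For a camera with measured velocity and bounded speed, the landmarks of the projective model of \cite{vangoor2019} need not be labelled as points or bearings.
Under condition \eqref{eq:pe}, one constant-gain flow on $\RP^3$ estimates both types almost globally and exponentially, and tolerates small measurement errors.
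Whenever any bounded-gain observer is uniformly exponentially convergent, this one is too.
The bounds are uniform in projective distance, which for a distant landmark controls bearing and inverse range; no bound on Euclidean error that is uniform in range is claimed.
The uniformity is obtained by giving up the scaling symmetry of $\VSLAM_n(3)$ and fixing a unit of length.
How to choose that unit for a given noise model is not addressed here.

\begin{thebibliography}{99}

\bibitem{abdursul} R.~Abdursul, H.~Inaba and B.~K.~Ghosh. Nonlinear observers for perspective time-invariant linear systems. \emph{Automatica}, 40(3):481--490, 2004.

\bibitem{aguiar} A.~P.~Aguiar and J.~P.~Hespanha. Minimum-energy state estimation for systems with perspective outputs. \emph{IEEE Transactions on Automatic Control}, 51(2):226--241, 2006.

\bibitem{anderson} B.~D.~O.~Anderson. Exponential stability of linear equations arising in adaptive identification. \emph{IEEE Transactions on Automatic Control}, 22(1):83--88, 1977.

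\bibitem{bhat} S.~P.~Bhat and D.~S.~Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. \emph{Systems \& Control Letters}, 39(1):63--70, 2000.

\bibitem{civera} J.~Civera, A.~J.~Davison and J.~M.~M.~Montiel. Inverse depth parametrization for monocular SLAM. \emph{IEEE Transactions on Robotics}, 24(5):932--945, 2008.

\bibitem{coppel} W.~A.~Coppel. \emph{Dichotomies in Stability Theory}. Lecture Notes in Mathematics 629, Springer, 1978.

\bibitem{dani} A.~P.~Dani, N.~R.~Fischer, Z.~Kan and W.~E.~Dixon. Globally exponentially stable observer for vision-based range estimation. \emph{Mechatronics}, 22(4):381--389, 2012.

\bibitem{deluca} A.~De~Luca, G.~Oriolo and P.~Robuffo~Giordano. Feature depth observation for image-based visual servoing: theory and experiments. \emph{International Journal of Robotics Research}, 27(10):1093--1116, 2008.

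\bibitem{hamel} T.~Hamel and C.~Samson. Position estimation from direction or range measurements. \emph{Automatica}, 82:137--144, 2017.

\bibitem{hartley} R.~I.~Hartley and P.~Sturm. Triangulation. \emph{Computer Vision and Image Understanding}, 68(2):146--157, 1997.

\bibitem{lebras} F.~Le~Bras, T.~Hamel, R.~Mahony and C.~Samson. Observer design for position and velocity bias estimation from a single direction output. arXiv:1503.07680, 2015.

\bibitem{mateus} A.~Mateus, O.~Tahri, A.~P.~Aguiar, P.~U.~Lima and P.~Miraldo. On incremental structure-from-motion using lines. arXiv:2105.11196, 2021.

\bibitem{muldowney} J.~S.~Muldowney. Compound matrices and ordinary differential equations. \emph{Rocky Mountain Journal of Mathematics}, 20(4):857--872, 1990.

\bibitem{vangoor2019} P.~van~Goor, R.~Mahony, T.~Hamel and J.~Trumpf. A geometric observer design for visual localisation and mapping. In \emph{IEEE 58th Conference on Decision and Control}, pages 2543--2549, 2019. arXiv:1904.02452.

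\bibitem{vangoor2021} P.~van~Goor, R.~Mahony, T.~Hamel and J.~Trumpf. Constructive observer design for visual simultaneous localisation and mapping. \emph{Automatica}, 132:109803, 2021.

\bibitem{yi} B.~Yi, C.~Jin and I.~R.~Manchester. Globally convergent visual-feature range estimation with biased inertial measurements. arXiv:2112.12325, 2021.

\end{thebibliography}

\end{document}
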